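# Tiling Is Neither Necessary nor Sufficient for Ambiguity-Free Radar Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract—The sieve theory of Moulin, O'Sullivan, and Snyder assumes that the squared ambiguity function becomes a resolution of the identity on the delay-Doppler region of the target. Lattice waveforms achieve this on lattice tiles of unit area. We ask whether the regions of unit area on which it can be achieved are exactly those that tile the plane. The echo is taken to be observed in continuous time. For a bounded open region, we first show that the assumption can be met if and only if some signals produce the Itakura–Saito limit of the Kullback–Leibler information, and if and only if some tempered distribution maps reflectivities to echoes isometrically. For convex regions the answer to the question is yes. In general it is no in both directions. A tile with three components admits no such signals. Conversely, permuted Frank codes meet the assumption on regions of unit area whose translational packing density is arbitrarily small.**

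**Index Terms—Radar imaging, ambiguity function, Kullback–Leibler information, Itakura–Saito distance, tiling, Frank codes.**

## I. Introduction

A diffuse radar target is described by a scattering function $S$ on a region $U$ of the delay-Doppler plane. Moulin, O'Sullivan, and Snyder [11] estimate $S$ by maximum likelihood over a spline sieve. Their error analysis starts from one fact: the Kullback–Leibler information per sample between two scattering functions converges to a generalized Itakura–Saito distance. In suitable units this distance is

$$\bar d(S:S')=\int_U \phi\Big(\frac{1+S(u)}{1+S'(u)}\Big)du,\qquad \phi(x)=x-1-\ln x. \tag{1.1}$$

The limit is derived from their Condition C. Its main part, C1, requires the squared ambiguity function to become a resolution of the identity on $U$.

In [11], $U$ is a rectangle and C1 is treated as a condition on the transmitted signal. A target may occupy a region of any shape, however, and an ambiguity function cannot be prescribed freely. Thus C1 also restricts the region. We call $U$ *resolvable* if some sequence of signals satisfies C1 on it. The critical area is $|U|=1$, at which $N$ Nyquist samples correspond to $N$ resolution cells.

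Earlier work suggests that the restriction has to do with tiling. Price and Hofstetter [13] showed that a symmetric convex set free of sidelobes has area at most four, which gives $|U|\le1$ for convex $U$. Impulse trains and their chirped versions place all sidelobes on a lattice of unit density. They succeed when the lattice translates of $U$ are disjoint, which is now called the crystallization condition [10]. If the reflectivity need only be recovered stably, shape is irrelevant. Confirming assertions of Kailath [7] and Bello [1], Pfander and Walnut proved that every compact set of area below one permits stable recovery and that no open set of area above one does [12, Theorem 2.7]. Stable recovery may amplify the noise, so it does not yield (1.1).

We therefore ask: *is a region of unit area resolvable exactly when it tiles the plane by translations?* We have not found this question in the literature. We study it for a receiver that retains the whole continuous-time echo, and our impossibility results refer to that model.

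We show that resolvability is necessary as well as sufficient for (1.1) to be attainable. The answer to the question is yes for convex regions, and no in both directions in general. In one direction the gap is unbounded: disjoint translates of a resolvable region of unit area may be unable to cover even one percent of the plane. These last regions also satisfy the sampled conditions C1–C3 of [11].

The question resembles Fuglede's question [4] of whether tiles are the same as *spectral* sets, those that have an orthogonal basis of exponentials. We borrow two tools from that subject. One is weak tiling [8], [9]. The other is the twelve-point configuration with which Zhang [15] recently disproved Fuglede's conjecture in the plane. Nevertheless, resolvability neither implies nor follows from spectrality.

Section II gives the model. Section III establishes the equivalent forms of resolvability and a way of constructing signals. Section IV treats convex regions and the tile that is not resolvable. Section V constructs resolvable regions that pack badly, and Section VI makes the comparison with spectral sets.

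## II. Model

A *region* is a nonempty bounded open set $U\subset\mathbf R^2$. Functions on $U$ are extended by zero, and $\Delta:=U-U$. For $u=(\tau,f)$ and $v=(\tau',f')$, let

$$W_ug(t):=e^{j2\pi f(t-\tau/2)}g(t-\tau),\qquad [u,v]:=f\tau'-f'\tau .$$

Then

$$W_uW_v=e^{j\pi[u,v]}W_{u+v}=e^{j2\pi[u,v]}W_vW_u. \tag{2.1}$$

The echo of a signal $g$ from a reflectivity $z$ is $W(z)g$, where $W(z):=\int z(u)W_u\,du$. If $z$ is a Schwartz function, so is the kernel of $W(z)$, and $g$ may then be any tempered distribution [2].

For $g\in L^2(\mathbf R)$, define $\Phi_g:L^2(U)\to L^2(\mathbf R)$ by $\Phi_gz:=W(z)g$. Its squared Hilbert–Schmidt norm is $\|\Phi_g\|_{HS}^2=|U|\,\|g\|^2$. As in [11], the reflectivity is a complex Gaussian process, uncorrelated in $u$, with intensity $S$. The echo is observed in white Gaussian noise of unit level, so the data have covariance $1+H_S$, where $H_S:=\Phi_gS\Phi_g^*$. The Kullback–Leibler information is

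$$I_g(S:S')=\operatorname{tr}\big[(1+H_{S'})^{-1}(H_S-H_{S'})\big]-\ln\det(1+H_S)+\ln\det(1+H_{S'}). \tag{2.2}$$

The ambiguity function is $A_g(u):=\langle W_ug,g\rangle$.

*Definition 1:* A region $U$ is *resolvable* if there are signals $g_N\in L^2(\mathbf R)$ and constants $c_N>0$ such that $k_N:=c_N|A_{g_N}|^2$ satisfies

$$\|h*k_N-h\|_{L^1(U)}\to0\qquad\text{for every } h\in L^1(U). \tag{2.3}$$

This is C1 of [11], with the sum over samples replaced by an integral and with any normalization allowed.

*Definition 2:* A tempered distribution $\gamma$ is an *ideal signal* for $U$ if $\|W(z)\gamma\|=\|z\|$ for all $z\in C_c^\infty(U)$.

Unmarked norms are $L^2$ norms or operator norms. We write

$$\hat b(x):=\int b(w)e^{j2\pi[w,x]}dw,\qquad (h\star h)(w):=\int h(v+w)\overline{h(v)}\,dv,$$

so that the transform of $h\star h$ is $|\hat h|^2$. The even function $|A_g|^2$ is its own transform [13], [14]. Hence

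$$\int\hat\varphi\,|A_g|^2=\int\varphi\,|A_g|^2,\qquad \varphi\in L^1(\mathbf R^2). \tag{2.4}$$

## III. Resolvable Regions

### A. The Limiting Ambiguity Measure

*Lemma 1:* The kernels $k_N=c_N|A_{g_N}|^2$ satisfy (2.3) if and only if

$$\int_D\int_Dk_N(u-v)\,du\,dv\to|D|\qquad\text{for every open } D\subset U. \tag{3.1}$$

In that case, a subsequence of the measures $\mu_N:=k_N(w)\,dw$ converges vaguely to $\mu=\delta_0+\nu$, where $\nu\ge0$ and $\nu(\Delta)=0$. Moreover, $\mu$ is tempered and $\hat\mu=\mu$.

*Proof:* Taking $h=1_D$ in (2.3) gives (3.1).

Now assume (3.1), and let $\varphi=1_U\star1_U$. Since $\hat\varphi\ge0$, (2.4) gives, for every $x$,

$$\int\varphi(w-x)\,d\mu_N(w)\le\int\hat\varphi\,d\mu_N=\int\varphi\,d\mu_N\to|U|.$$

The function $\varphi$ is nonnegative, and is bounded away from zero near the origin. So the $\mu_N$-mass of a unit disc is bounded uniformly in $N$ and in the center. Thus vague subsequential limits exist, and each such limit $\mu$ is tempered and inherits $\hat\mu=\mu$ from (2.4).

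By (3.1), $\int(1_D\star1_D)\,d\mu=|D|$. Shrinking discs $D$ give $\mu\{0\}=1$. Since $\varphi>0$ on $\Delta$, the choice $D=U$ then gives $\mu(\Delta\setminus\{0\})=0$.

It follows that the whole sequence $\mu_N$ converges vaguely to $\delta_0$ on $\Delta$. For $h\in C_c(U)$, therefore, $h*k_N\to h$ pointwise and boundedly on $U$. The operators $h\mapsto h*k_N$ on $L^1(U)$ have norm at most $\mu_N(\Delta)=O(1)$, so (2.3) follows by density. □

### B. Equivalent Conditions

*Proposition 1:* For any region $U$, the following are equivalent.

R1) $U$ is resolvable.

R2) $U$ has an ideal signal.

R3) There are signals $g_N$ with $\|g_N\|^2=N$ such that $N^{-1}I_{g_N}(S:S')\to\bar d(S:S')$ for all bounded measurable $S,S'\ge0$ on $U$.

*Proof:* See Appendix.

The signals in R1) and R3) need not be the same. On a region that is not resolvable, no choice of signals gives the Itakura–Saito limit R3).

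### C. Superposed Impulse Trains

Let $\gamma_0:=\sum_{m\in\mathbf Z}\delta_m$. For $z$ supported in the unit square and $0<\tau<1$,

$$W(z)\gamma_0(\tau+m)=\int_0^1z(\tau,f)e^{j\pi f\tau}e^{j2\pi fm}\,df .$$

Parseval's identity gives $\|W(z)\gamma_0\|=\|z\|$, which is the unitarity of the Zak transform. Since $W_\lambda\gamma_0=\pm\gamma_0$ for $\lambda\in\mathbf Z^2$, the same equality holds for $z\in L^2(V)$ whenever $V$ is bounded and has disjoint integer translates.

For each real $2\times2$ matrix $L$ of determinant one, there is a unitary (metaplectic) operator that acts on tempered distributions and conjugates $W_u$ into $W_{Lu}$ [2]. This recovers the classical case: *a region with disjoint translates under some lattice of unit density is resolvable.*

The next lemma goes beyond lattices. It is an isometric instance of the matrix reduction used in [12].

*Lemma 2:* Let $X\subset\mathbf R^2$ have $n$ points, and let $Y$ be a region whose translates $Y+x+m$, for $x\in X$ and $m\in\mathbf Z^2$, are pairwise disjoint. Let $Y_1,\dots,Y_r$ be disjoint open subsets of $Y$. Let $\Lambda_1,\dots,\Lambda_r\subset\mathbf Z^2$ be finite sets such that

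$$\sum_{x\in X}e^{j2\pi[\lambda-\lambda',x]}=0\qquad\text{for distinct }\lambda,\lambda'\in\Lambda_i. \tag{3.2}$$

Then, for any unimodular $\epsilon_x$, the distribution $\gamma:=n^{-1/2}\sum_x\epsilon_xW_x\gamma_0$ is an ideal signal for $U=\bigcup_i(Y_i+\Lambda_i)$.

*Proof:* By (2.1),

$$\epsilon_xW_{y+\lambda}W_x\gamma_0=\alpha(y,\lambda)\,\beta(y,x)\,e^{j2\pi[\lambda,x]}\,W_{y+x}\gamma_0$$

with $|\alpha|=|\beta|=1$. The sets $Y_i+\lambda$ are disjoint, as are the sets $Y_i+x$, and $Y+X$ has disjoint integer translates. Hence

$$\|W(z)\gamma\|^2=\sum_i\int_{Y_i}\frac1n\sum_{x\in X}\Big|\sum_{\lambda\in\Lambda_i}z(y+\lambda)\alpha(y,\lambda)e^{j2\pi[\lambda,x]}\Big|^2dy .$$

By (3.2), this equals $\|z\|^2$. □

## IV. Regions of Unit Area

### A. A Necessary Condition

The following lemma develops the self-transform argument of [13].

*Lemma 3:* A resolvable region has $|U|\le1$. If $|U|=1$, the measure $\nu$ of Lemma 1 satisfies

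$$1_U*\nu=1_{\mathbf R^2\setminus U}\quad\text{a.e.}, \tag{4.1}$$

$$\hat1_U(x)=0\quad\text{for all } x\in\operatorname{supp}\nu. \tag{4.2}$$

*Proof:* For $h\in C_c^\infty(U)$, Lemma 1 gives $\int|\hat h|^2d\mu=\int(h\star h)\,d\mu=\|h\|^2$. Let $h$ increase to $1_U$. By Fatou's lemma,

$$|U|^2+\int|\hat1_U|^2\,d\nu\le|U|.$$

This proves $|U|\le1$, and (4.2) when $|U|=1$. In that case the transform of $1_U*\mu$ is $\hat1_U\,\mu=\delta_0$. So $1_U*\mu=1$, which is (4.1). □

Relation (4.1), for a positive locally finite measure $\nu$, is *weak tiling* in the sense of Lev and Matolcsi [9]. Every tile satisfies it. Condition (4.2) is an additional constraint on the translations themselves.

### B. Convex Regions

*Proposition 2:* A convex region of unit area is resolvable if and only if it tiles the plane by translations, that is, if and only if it is a parallelogram or a centrally symmetric hexagon.

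*Proof:* Kolountzakis, Lev, and Matolcsi [8, Theorem 1.4] proved that a convex body satisfying (4.1) for some positive locally finite $\nu$ tiles by translations. By Fedorov's classical theorem, the planar convex tiles are the polygons listed, and each tiles along a lattice. That lattice has unit density, so Section III-C gives the converse. □

### C. A Tile That Is Not Resolvable

Let $a:=(\tfrac12,0)$ and $F:=(0,1)\cup(2,3)$. Let $K$ be the open square of side $1/10$ centered at $(\tfrac14,\tfrac12)$. Define

$$U_*:=\Big(\big((0,\tfrac12)\times F\big)\setminus\bar K\Big)\cup(K+a). \tag{4.3}$$

Thus a small square is cut out of one of two rectangles and moved by $a$.

*Proposition 3:* The region $U_*$ has unit area and tiles the plane, but it is not resolvable.

*Proof:* Up to a null set, the translates of $U_*$ by $\mathbf Za$ partition $\mathbf R\times F$. So $U_*$ tiles with the translation set $\tfrac12\mathbf Z\times(4\mathbf Z+\{0,1\})$.

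Suppose that $U_*$ is resolvable. Integrating (4.1) over $K$ shows that $U_*+x$ meets $K$ for some $x\in\operatorname{supp}\nu$. Since $\Delta$ is open and $\nu(\Delta)=0$, we have $x\notin\Delta$. The open set $U_*+x$ therefore misses $U_*$. Hence it also misses the closure of $U_*$, which contains $\partial K$.

So a whole component of $U_*+x$ lies in $K$. Only the small square fits, and this forces $x=-a$. But

$$\hat1_{U_*}(-a)=\frac12\int_Fe^{-j\pi f}df=\frac{2}{j\pi}\ne0,$$

which contradicts (4.2). □

## V. Resolvable Regions That Pack Badly

The *packing density* of a region of unit area is the supremum of the upper densities of the sets $T$ for which the translates $U+t$, $t\in T$, are disjoint. It equals one for a tile.

### A. A Permutation of Twelve Symbols

Let

$$(\sigma(0),\dots,\sigma(11)):=(0,6,2,10,1,7,4,11,3,5,8,9).$$

Define three twelve-point subsets of $\mathbf Z_{12}^2$:

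$$V_0:=\mathbf Z_{12}\times\{0\},\qquad V_1:=\{0\}\times\mathbf Z_{12},$$

$$V_2:=\{l(-2,4)+e(1,1):0\le l<6,\ e\in\{0,1\}\}.$$

Let $D$ be the set of nonzero elements of $\bigcup_i(V_i-V_i)$. Up to a change of coordinates, these data and the next lemma are Zhang's [15, Lemma 4.2 and Proposition 4.3]. We include a short proof.

*Lemma 4:*

a) $\sum_{y=0}^{11}e^{j2\pi(ay+b\sigma(y))/12}=0$ for all $(a,b)\in D$.

b) A set $T\subset\mathbf Z_{12}^2$ with no difference in $D$ has at most $11$ points.

*Proof:* a) For $V_0$ and $V_1$, this holds because $y$ and $\sigma(y)$ each run through $\mathbf Z_{12}$.

For $V_2$, the exponent $ay+b\sigma(y)$ is $2l(2\sigma(y)-y)+e(y+\sigma(y))$, with $e\in\{0,\pm1\}$. The residue of $2\sigma(y)-y$ modulo $6$ takes the values $0,\dots,5$ on the pairs

$$\{0,10\},\ \{9,11\},\ \{2,6\},\ \{5,7\},\ \{4,8\},\ \{1,3\},$$

respectively. This settles $e=0$. Within each pair, the values of $y+\sigma(y)$ differ by $6$ modulo $12$, so the terms cancel when $e=\pm1$.

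b) Suppose $|T|=12$. Then $T+V_i$ covers each element of $\mathbf Z_{12}^2$ exactly once. So a nontrivial character sums to zero over $T$ whenever its sum over some $V_i$ is nonzero.

Consider the eight characters $(a,b)\mapsto j^{pa+qb}$ with $p\in\{0,2\}$ and $q\in\mathbf Z_4$. The sum over $V_0$ is nonzero if $p=0$, and the sum over $V_1$ is nonzero if $q=0$. If $p=2$ and $q\ne0$, the sum over $V_2$ is $6(1-j^q)\ne0$.

Hence $T$ is equidistributed over the eight values of $(a\bmod2,\ b\bmod4)$. This is impossible, since $8$ does not divide $12$. □

### B. Iteration over Digits

We iterate Lemma 4 over digits, as is done for self-similar spectral measures [6]. Let $n=12^k$. Let $\sigma_k$ be the permutation of $\{0,\dots,n-1\}$ that applies $\sigma$ to each base-$12$ digit, and put

$$P(a,b):=\sum_{y=0}^{n-1}e^{j2\pi(ay+b\sigma_k(y))/n},$$

$$D_k:=\{12^id:\ 0\le i<k,\ d\in\mathbf Z^2,\ d\bmod12\in D\}.$$

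Call $\Lambda\subset\mathbf Z^2$ *admissible* if it has $n$ points and all of its nonzero differences lie in $D_k$.

*Lemma 5:*

a) $P$ vanishes on $D_k$.

b) Every element of $D_k$ is a difference of two points of some admissible set.

c) If the points of $T\subset\mathbf Z^2$ are distinct modulo $n$ and have no difference in $D_k$, then $|T|\le11^k$.

*Proof:* a) Summing digit by digit gives

$$P(a,b)=\prod_{i=0}^{k-1}\ \sum_{y=0}^{11}e^{j2\pi(ay+b\sigma(y))/12^{i+1}} .$$

At the point $12^id$, the factor with index $i$ vanishes by Lemma 4a).

b) Given $12^id\in D_k$, choose $V_l$ with $d\bmod12\in V_l-V_l$. Choose a set $V\subset\mathbf Z^2$ of representatives of $V_l$ with $d\in V-V$. The set $V+12V+\dots+12^{k-1}V$ is admissible, as one sees from the lowest digit at which two sums differ. It has $12^id$ as a difference.

c) By Lemma 4b), $T$ meets at most $11$ residue classes modulo $12$. Its part in each class has the form $t_0+12T'$, where $T'$ satisfies the hypothesis with $k-1$ in place of $k$. The claim follows by induction from the trivial case $k=0$. □

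### C. Construction of the Region

*Proposition 4:* For every $k\ge1$ and $\varepsilon>0$, there is a resolvable region of unit area, a finite union of rectangles, whose packing density is at most $(11/12)^k+\varepsilon$. With $n=12^k$, an ideal signal for it is

$$\gamma=n^{-1/2}\sum_{m\in\mathbf Z}\ \sum_{y=0}^{n-1}e^{-j2\pi my/n}\,\delta_{m+\sigma_k(y)/n}. \tag{5.1}$$

The signal (5.1) is a uniform impulse train carrying the Frank code [3] of length $n^2$, with its columns permuted by $\sigma_k$.

*Proof: Step 1 (the region).* By Lemma 5b), and because translates of admissible sets are admissible, there is a finite list $\Lambda_1,\dots,\Lambda_r$ of admissible sets with two properties:

- every $d\in D_k$ with $|d|_\infty\le n$ lies in some $\Lambda_i-\Lambda_i$;
- every $m\in\mathbf Z^2$ with $|m|_\infty\le n$ lies in some $\Lambda_i-\Lambda_l$.

Fix a rational $\delta\in(0,1/(10n))$, and let $\eta:=\delta/r$. Let $Y:=(0,1/n)\times(0,1)$, and write $\rho(y)$ for the distance from $y\in Y$ to $\partial Y$. Divide $Y$ into nested frames and a core:

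$$Y_i:=\{(i-1)\eta<\rho<i\eta\}\quad(i<r),\qquad Y_r:=\{\rho>(r-1)\eta\}.$$

Put $U:=\bigcup_i(Y_i+\Lambda_i)$. Its area is $n|Y|=1$.

Let $X:=\{(\sigma_k(y),-y)/n:0\le y<n\}$. Because $\sigma_k$ is a permutation, the translates of $Y$ by $X+\mathbf Z^2$ are disjoint. The sum in (3.2) is $P(\lambda-\lambda')$, which vanishes by Lemma 5a). Lemma 2, with suitable $\epsilon_x$, shows that (5.1) is an ideal signal for $U$. So $U$ is resolvable.

*Step 2 (its difference set).* Let

$$Z:=\{z:\ |z_1|\le1/n-2\delta,\ |z_2|\le1/2\}.$$

The closed rectangles $R_i:=\{\rho\ge(i-\frac12)\eta\}$ are concentric, and $\partial R_i\subset Y_i$. Their half-sides fall short of those of $Y$ by less than $\delta$. So $R_i$ meets $R_l+z$ for every $z\in Z$.

If in addition $i=l$ or $|z|_\infty\ge\delta$, neither of these two rectangles lies in the interior of the other. Their boundaries then meet, and $z\in Y_i-Y_l$. By the choice of the list, for $m\in\mathbf Z^2$ with $|m|_\infty\le n$ and for $z\in Z$,

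$$m+z\in U-U\qquad\text{if }\ |z|_\infty\ge\delta\ \text{ or }\ m\in D_k\cup\{0\}. \tag{5.2}$$

*Step 3 (counting).* Let the translates $U+t$, $t\in T$, be disjoint. Then no nonzero difference of $T$ lies in $U-U$. Consider the points of $T$ in any translate of

$$B:=\{(\tau,f)\in[0,n-2\delta]^2:\ \tau\bmod1\in[0,1/n-2\delta]\}.$$

Fix one of them, $t_0$. Each of them can be written as $t=t_0+m_t+z_t$, with $m_t\in\mathbf Z^2$, $|m_t|_\infty\le n$, and $z_t\in Z$. By (5.2), $|z_t|_\infty<\delta$.

For two distinct points $t$ and $t'$, it follows that $|m_t-m_{t'}|_\infty<n$ and $z_t-z_{t'}\in Z$. By (5.2) again, $m_t-m_{t'}\notin D_k\cup\{0\}$. The points $m_t$ are therefore distinct modulo $n$, and by Lemma 5c) there are at most $11^k$ of them.

Averaging over the translates of $B$ bounds the upper density of $T$ by

$$\frac{11^k}{|B|}=\frac{11^k}{(1-2n\delta)(n-2\delta)} .$$

This tends to $(11/12)^k$ as $\delta\to0$. □

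### D. The Sampled Echo

These regions also satisfy C1–C3 in the sampled form of [11]. Let $M$ be a multiple of $n$ such that $M\eta$ is an integer. Up to a null set, $U$ is then a union of $N=M^2$ grid cells of side $1/M$. In (5.1), replace each $\delta_s$ by the pulse $\sqrt M\,1_{(s-1/M,\,s]}$, and take $N$ samples at spacing $1/M$. Then $E_G=1$ in the notation of [11], which gives C3.

For $u=(\tau,f)$ and $v=(\tau',f')$ in $U$, the sampled ambiguity function $A_N(u,v)$ vanishes unless $\lfloor M\tau\rfloor-\lfloor M\tau'\rfloor=aM$ for an integer $a$. In that case, summing over the $nM$ pulses gives

$$\frac1N|A_N(u,v)|^2=\frac{|P(a,f-f')|^2}{n^2}\cdot\frac{\sin^2\pi M(f-f')}{\sin^2\pi(f-f')}. \tag{5.3}$$

At cell centers, (5.3) vanishes unless $u-v\in\mathbf Z^2$. The nonzero integer differences of $U$ lie in $D_k$, where $P=0$. This proves the orthogonality condition C2.

The kernel (5.3) combines cell averaging in delay with a Fejér kernel in Doppler. As $M\to\infty$, its action on $h\in L^1(U)$ therefore converges in $L^1(U)$ to $\sum_{\lambda\in\mathbf Z^2}|P(\lambda)/n|^2h(\cdot+\lambda)$. On $U$ this sum equals $h$, which is C1.

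In particular, C2 provides an orthonormal Gabor basis of $\mathbf C^N$. For small $\varepsilon$, its index set does not tile $\mathbf Z_N^2$, since otherwise $U$ would tile the plane. For prime $N$, such index sets always tile [16].

## VI. Comparison with Spectral Sets

Since tiling fails as a criterion, one might try spectrality instead. We use the following result of Zhang [15, Corollary 3.5 and the proof of Proposition 2.1], stated after a rescaling of the axes. There is a finite union of rectangles $Y$ that is not spectral and that tiles with a translation set $X+\mathbf Z^2$. Here $X$ has twelve points, whose second coordinates are $y/(12\kappa)$, $0\le y<12$, for some positive integer $\kappa$.

*Proposition 5:* Among regions of unit area, spectrality neither implies nor follows from resolvability.

*Proof:* The exponentials $e_\xi(u)=e^{j2\pi\xi\cdot u}$ with $\xi\in2\mathbf Z\times(\mathbf Z+\{0,\frac14\})$ form an orthogonal basis on $(0,\frac12)\times F$. They are invariant under translation by $(\frac12,0)$, so they also form one on $U_*$. Thus $U_*$ is spectral and, by Proposition 3, not resolvable.

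For the other direction, take the interior of Zhang's set $Y$, which has area $1/12$. Let $\Lambda:=\{(\kappa l,0):0\le l<12\}$. Then (3.2) holds, so $U:=Y+\Lambda$ is resolvable and has unit area.

Suppose that $\{e_\xi\}$ is an orthonormal basis of $L^2(U)$. In the spirit of [5], sort the frequencies into twelve classes, according to the interval $[i/12,(i+1)/12)$ that contains $\kappa\xi_1\bmod1$. We have

$$\int_Ue_{\xi-\xi'}=\Big(\sum_{l=0}^{11}e^{j2\pi l\kappa(\xi_1-\xi_1')}\Big)\int_Ye_{\xi-\xi'},$$

and the first factor is nonzero when $\xi$ and $\xi'$ lie in the same class. So each class is orthogonal on $Y$.

For $h\in L^2(Y)$, Bessel's inequality bounds the sum of $|\langle h,e_\xi\rangle|^2$ over one class by $\|h\|^2/12$. By Parseval's identity on $U$, the twelve sums add up to $\|h\|^2$. So equality holds in every class, and each class is complete in $L^2(Y)$. This contradicts the choice of $Y$. □

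## VII. Conclusion

For a continuously observed echo, the resolution condition of [11], the Itakura–Saito limit, and isometric measurement of the reflectivity are available on exactly the same bounded open regions. Among convex regions of unit area, these are the tiles. Among general regions of unit area, tiling is not sufficient, and no positive lower bound on the packing density is necessary.

We have not found a geometric description of all resolvable regions. In particular, we do not know whether the existence of a self-transform measure as in Lemma 1 is sufficient.

## Appendix

We prove Proposition 1 as a cycle of implications.

### A. Proof That R1) Implies R2)

The ideal signal will be a limit of suitably shifted copies of the signals $g_N$. Rescale $g_N$ so that $c_N=1$, and pass to the subsequence of Lemma 1.

Let $z_0,z_1,\dots$ be a sequence that is dense, in the Schwartz topology, among the elements of $C_c^\infty(U)$ of unit norm. By (2.1), $W(z_i)^*W(z_i)=W(b_i)$, where

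$$b_i(w):=\int z_i(v+w)\overline{z_i(v)}e^{-j\pi[v,w]}dv .$$

Thus $b_i\in C_c(\Delta)$ and $b_i(0)=1$. Again by (2.1), the function $Q_i(x):=\|W(z_i)W_xg_N\|^2$ is the transform of $b_iA_{g_N}$. Plancherel's theorem and Lemma 1 give

$$\|Q_0\|^2=\int|b_0|^2d\mu_N\to1,\qquad\|Q_i-Q_0\|^2=\int|b_i-b_0|^2d\mu_N\to0 .$$

Choose $m_N\to\infty$ so slowly that $m_N\sum_{i\le m_N}\|Q_i-Q_0\|^2\le\|Q_0\|^2$. Let $\omega(y)$ be the probability density on $\mathbf R^2$ proportional to $(1+|y|)^{-3}$, and put

$$J(x):=m_N\sum_{i\le m_N}|Q_i(x)-Q_0(x)|^2+\int Q_0(x+y)^2\omega(y)\,dy .$$

Then $\int J\le2\int Q_0^2$, so $J(x_N)<3Q_0(x_N)^2$ at some point $x_N$. The signals $\gamma_N:=Q_0(x_N)^{-1/2}W_{x_N}g_N$ satisfy

$$\|W(z_i)\gamma_N\|\to1\ \text{ for each } i,\qquad\int\|W(z_0)W_y\gamma_N\|^4\omega(y)\,dy\le3. \tag{A.1}$$

Choose a Schwartz function $\psi$ of unit norm with $\chi:=W(z_0)^*\psi\ne0$. Then $\chi$ is a Schwartz function, and $|\langle W_y\gamma_N,\chi\rangle|\le\|W(z_0)W_y\gamma_N\|$. Moyal's identity [2] reads

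$$\|\chi\|^2\langle\gamma_N,h\rangle=\int\langle W_y\gamma_N,\chi\rangle\,\overline{\langle W_yh,\chi\rangle}\,dy .$$

By Hölder's inequality and (A.1), $|\langle\gamma_N,h\rangle|$ is at most a fixed multiple of the $L^{4/3}$ norm of $\omega(y)^{-1/4}\langle W_yh,\chi\rangle$. This is a continuous seminorm of $h$ on the Schwartz space. Hence a subsequence of $\gamma_N$ converges to a tempered distribution $\gamma$.

Since $W(z_i)$ has a Schwartz kernel, $W(z_i)\gamma_N\to W(z_i)\gamma$ pointwise, and the same seminorm supplies a rapidly decreasing majorant. So $\|W(z_i)\gamma\|=1$ for every $i$. By continuity in $z$, the distribution $\gamma$ is an ideal signal. □

### B. Proof That R2) Implies R3)

Let $\Phi$ be the isometric extension of $z\mapsto W(z)\gamma$ to $L^2(U)$. For a function $p$ on $\mathbf R^2$, write $p_N(w):=Np(\sqrt Nw)$. Let

$$s(w):=\frac{\sin\pi w_1}{\pi w_1}\cdot\frac{\sin\pi w_2}{\pi w_2}.$$

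Convolution with $s_N$ is an orthogonal projection $\Pi$ on $L^2(\mathbf R^2)$, and $\|s_N\|^2=N$.

Take $p\in C_c^\infty(\mathbf R^2)$ of unit norm, and let $g:=W(p_N)\gamma$. If $u+\operatorname{supp}p_N\subset U$, then

$$W_ug=\Phi\big(p_N(\cdot-u)\,e^{j\pi[u,\,\cdot-u]}\big).$$

Thus $\|g\|^2=N$ for large $N$. The phase factor is $1+O(N^{-1/2})$ on the support, so

$$\big\|W_ug-\Phi\big(1_Us_N(\cdot-u)\big)\big\|\le\sqrt N\,\big(\|p-s\|+o(1)\big).$$

The remaining points $u\in U$ have measure $o(1)$, and for them the left side is at most $2\sqrt N$. We square, integrate over $U$, and let $p$ tend to $s$ slowly enough with $N$. This yields signals $g_N$ of energy $N$ with

$$\|\Phi_{g_N}-\Phi\,1_U\Pi1_U\|_{HS}^2=o(N).$$

Consequently, $H_S$ differs by $o(N)$ in trace norm from $\Phi B_S\Phi^*$, where $B_S:=1_U\Pi S\Pi1_U$ and $0\le B_S\le\sup S$. On positive operators, both $\ln\det(1+H)$ and $(1+H)^{-1}$ are Lipschitz in trace norm. So replacing $H_S,H_{S'}$ by $B_S,B_{S'}$ changes (2.2) by $o(N)$.

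For any bounded $S$ that vanishes off $U$, we have $\|\Pi S\|_{HS}^2=O(N)$ and

$$\|\Pi S-S\Pi\|_{HS}^2=\int|s_N(w)|^2\,\|S(\cdot+w)-S\|^2dw=o(N).$$

It follows that $B_S-\Pi S\Pi$ and $\Pi S_1\Pi S_2\Pi-\Pi S_1S_2\Pi$ have trace norm $o(N)$. Since $\operatorname{tr}\Pi S\Pi=N\int S$, we obtain

$$N^{-1}\operatorname{tr}(B_{S_1}\cdots B_{S_l})\to\int_US_1\cdots S_l,\qquad l\ge1 .$$

Finally, approximate $(1+t)^{-1}$ and $t^{-1}\ln(1+t)$ uniformly by polynomials on a compact interval that contains the spectra. Since $\operatorname{tr}B_S$ and $\operatorname{tr}B_{S'}$ are $O(N)$, this gives

$$N^{-1}I_{g_N}(S:S')\to\int_U\Big[\frac{S-S'}{1+S'}-\ln\frac{1+S}{1+S'}\Big]du=\bar d(S:S').$$

□

### C. Proof That R3) Implies R1)

Write $g=g_N$. For a nonempty open set $D\subset U$, let $\lambda_i$ be the eigenvalues of $G_D:=1_D\Phi_g^*\Phi_g1_D$. Their sum is $N|D|$. Taking $S=t1_D$ and $S'=0$ in R3) gives

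$$N^{-1}\ln\det(1+tG_D)\to|D|\ln(1+t),\qquad t>0. \tag{A.2}$$

These functions of $t$ are concave, so their derivatives converge too. The probability measures $\theta_N:=(N|D|)^{-1}\sum_i\lambda_i\delta_{\lambda_i}$ therefore satisfy

$$\int(1+t\lambda)^{-1}d\theta_N(\lambda)\to(1+t)^{-1}.$$

By uniqueness of the Stieltjes transform, $\theta_N\to\delta_1$ weakly.

To obtain convergence of the means, we modify the signal so as to remove large eigenvalues. Let $E$ be the spectral projection of $\Phi_g\Phi_g^*$ for the interval $[0,2]$, and define

$$g':=|U|^{-1}\int_UW_u^*EW_ug\,du .$$

By Jensen's inequality and the case $D=U$ above,

$$\|g-g'\|^2\le|U|^{-1}\operatorname{tr}\big[(1-E)\Phi_g\Phi_g^*\big]=o(N). \tag{A.3}$$

By (2.1),

$$\Phi_{g'}z=|U|^{-1}\int_\Delta W_wE\,\Phi_gz_w\,dw,\qquad z_w(u):=1_U(u)z(u+w)e^{-j\pi[w,u]} .$$

Since $\|z_w\|\le\|z\|$ and $\|E\Phi_g\|\le\sqrt2$, we get $\|\Phi_{g'}\|\le\sqrt2\,|\Delta|/|U|$.

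Define $G_D'$ and $\theta_N'$ from $g'$ as before. By (A.3), $G_D'-G_D$ has trace norm $o(N)$. So (A.2) holds for $G_D'$, the mass of $\theta_N'$ tends to one, and $\theta_N'\to\delta_1$. These measures have uniformly bounded supports, so their first moments converge. Hence

$$\frac1N\int_D\int_D|A_{g'}(u-v)|^2du\,dv=\frac1N\operatorname{tr}\big[(G_D')^2\big]\to|D| .$$

This is (3.1), and $U$ is resolvable by Lemma 1. □
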